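# Indispensable Transformations for the Convexification of Monotone Polynomial Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a program on the unit box whose objective and constraint functions are rational polynomials, each with all partial derivatives positive or all negative, both kinds being present. One fixed family of coordinatewise changes of variables is known to make each of these functions convex or concave. We ask which changes of variables are needed to make all of them convex, and determine exactly which sets of transformations of a single variable arise in this way. In particular, an increasing homeomorphism of the unit interval is the only possible choice for a variable of some such program if and only if it is computable, has a positive Lipschitz derivative, and its inverse has an Arrow–Pratt index that is Riemann integrable at a computable rate. It follows from the classification that some programs have a $C^2$ convexifying transformation but no computable one. Deciding whether a $C^2$ one exists is $\Sigma^1_1$-complete, even for programs known to be convexifiable.

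**Key words:** Computability, Convexification, Global optimization, Hidden convexity, Monotone programming

## 1. Introduction

This paper is about programs

$$\min f(x)\quad\text{s.t. } g_j(x)\le b_j,\ j=1,\dots,m,\qquad x\in X=[0,1]^n, \tag{1.1}$$

in which $f$ and the $g_j$ are polynomials with rational coefficients. Each function has all partial derivatives positive on $X$ or all negative on $X$, and both kinds occur.

Following Li, Sun, Biswal and Gao [9] and Sun, McKinnon and Li [14], Wu, Bai and Zhang [16] showed that a substitution $x_i=t_i(y_i)$ turns (1.1) into a concave minimization, reverse convex or canonical D.C. problem. Their mixed sign patterns reduce to ours by reflecting variables. The aim of [16] was to widen the choice of the $t_i$. For those three targets, however, no choice is ever forced, since $x_i=p^{-1}\ln y_i$ with $p$ large makes every increasing function concave and every decreasing one convex.

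A fourth target, not considered in [16], is a convex program. It cannot always be reached, and when it can, the choice may be forced. We therefore ask how large a catalogue of transformations would have to be in order to serve every problem (1.1) that can be made convex. More precisely, which transformations are the *only* choice for some problem, and which *sets* of choices occur?

We answer both questions completely for the transformation of one variable. Among $C^3$ diffeomorphisms, for instance, those that some problem forces are exactly the computable ones. Yet even the catalogue of all computable maps does not serve every convexifiable problem.

Problems that are convex in other coordinates are now studied under the name of hidden convexity [3, 4], where the change of variables is treated as unknown or hard to compute. Our results show that it can be noncomputable for polynomial data, even if nonseparable maps are allowed. For given coordinates, convexity of a polynomial is decidable [15] and NP-hard [1, 2], and convexity of a signomial in logarithmic coordinates is NP-hard [17]. We know of no earlier description of the transformations that can occur. Our answer says that finitely many algebraic conditions express precisely the recursively enumerable conditions of a certain kind. In this it is modelled on the theorems of Higman [6] and of Hochman and Meyerovitch [7].

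Section 2 states and proves the classification theorem. Section 3 derives the results on forced, noncomputable, smooth and nonseparable transformations. Section 4 gives a small example, and Section 5 concludes.

## 2. The Convexifying Transformations of a Monotone Program

DEFINITION 2.1. A polynomial $h$ has *sign* $\sigma\in\{+1,-1\}$ if $\sigma\,\partial_ih>0$ on $X$ for all $i$. A *monotone polynomial program* is a finite set $\mathcal F=\{f,g_1,\dots,g_m\}$ of rational polynomials, each having a sign, in which both signs occur.

DEFINITION 2.2. A *convexifying transformation* of $\mathcal F$ is a map $t(y)=(t_1(y_1),\dots,t_n(y_n))$, where each $t_i$ is an increasing homeomorphism of $[0,1]$, such that $h\circ t$ is convex for every $h\in\mathcal F$.

Other intervals and orientations for the $y_i$ differ from these only by affine maps.

DEFINITION 2.3. Let $\tau$ be an increasing homeomorphism of $[0,1]$ with inverse $u$. If $\tau$, or equivalently $u$, has a positive Lipschitz derivative on $[0,1]$, the *index* of $\tau$ is $a=-u''/u'\in L^\infty(0,1)$.

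This is the Arrow–Pratt index of $u$ [11]. It equals the quantity $(\tau''/\tau'^2)\circ u$ used in [16]. Every $a\in L^\infty$ is the index of exactly one $\tau$, given by

$$A(\xi)=\int_0^\xi a,\qquad u(\xi)=\int_0^\xi e^{-A}\Big/\int_0^1e^{-A}. \tag{2.1}$$

This $\tau$ is $C^2$ if and only if $a$ has a continuous representative.

DEFINITION 2.4. Fix rationals $0<B<K$. A *rational interval* is a nonempty open subinterval of $(0,1)$ with rational ends. For such an interval $I$, a sign $\sigma$ and $\|a\|_\infty\le B$, put

$$\rho_{I,\sigma}(a)=\operatorname*{ess\,sup}_{I}\frac1{K+\sigma a}.$$

A *reciprocal inequality* is a condition

$$\sum_{j=1}^N\lambda_j\,\rho_{I_j,\sigma_j}(a)\le c \tag{2.2}$$

with rational $\lambda_j\ge0$ and rational $c$. A set $\mathcal A\subset L^\infty$ is *recursively presented* if, for some $B$ and $K$, it consists of the $a$ with $\|a\|_\infty\le B$ that satisfy a recursively enumerable (r.e.) family of reciprocal inequalities.

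We use two classical theorems. By Tarski's theorem [15], first-order statements about the ordered field of reals are decidable. By the Davis–Putnam–Robinson–Matiyasevich theorem [10], every r.e. set of $q$-tuples of positive integers is the projection of the set of positive integer zeros of an integer polynomial. For fixed $q$, this polynomial can be obtained from one universal polynomial by substituting the number of an enumerating algorithm for a parameter.

For $\alpha\in R^n$ write

$$M_h(x,\alpha)=\nabla^2h(x)+\operatorname{diag}(\alpha_i\,\partial_ih(x)).$$

This is the matrix $H+B$ of [16]. With $a(x)=(a_1(x_1),\dots,a_n(x_n))$, consider the condition

$$M_h(x,a(x))\succeq0\qquad\text{for all } h\in\mathcal F. \tag{2.3}$$

LEMMA 2.1. *Let $\mathcal F$ be a monotone polynomial program.*

(i) *Every component of a convexifying transformation has an index. These indices have Borel representatives that satisfy (2.3) at every $x\in X$, and they are bounded by a constant depending only on $\mathcal F$.*

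(ii) *If $a_1,\dots,a_n\in L^\infty$ satisfy (2.3) for almost every $x$, they are the indices of a convexifying transformation.*

*Proof.* Let $t$ be convexifying and $u=t_i^{-1}$. Let $\varphi$ and $-\psi$ be the restrictions to the $i$th coordinate axis of members of $\mathcal F$ of signs $+1$ and $-1$. Then $u\circ\varphi^{-1}$ is concave and $u\circ\psi^{-1}$ is convex. So $u$ is locally Lipschitz on $(0,1)$ and has a positive right derivative $u'_+$ there. Moreover $u'_+/\varphi'$ is nonincreasing and $u'_+/\psi'$ is nondecreasing. The increments of $\ln u'_+$ therefore lie between those of $\ln\psi'$ and $\ln\varphi'$. Hence $\ln u'_+$ is Lipschitz, and $t_i$ has an index.

Now let $t$ be any separable map whose components have indices. Let $E_i\subset(0,1)$ be the Borel set of full measure on which $t_i^{-1}$ is twice differentiable. The function $h\circ t$ has a Lipschitz gradient. When $x=t(y)\in\prod E_i$, its Hessian is

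$$\operatorname{diag}(t_i'(y_i))\,M_h(x,a(x))\operatorname{diag}(t_i'(y_i)).$$

A function with a Lipschitz gradient and an almost everywhere positive semidefinite Hessian is convex, which proves (ii).

If $t$ is convexifying, then (2.3) holds on $\prod E_i$. For $\xi\notin E_i$, define $a_i(\xi)$ as the upper limit of $a_i$ at $\xi$ along $E_i$. By continuity of $M_h$, (2.3) then holds on $X$. Its diagonal entries, for one $h$ of each sign, give $|a_i|\le\max_{h,x}|\partial_i^2h/\partial_ih|$. □

Let $\mathcal A(\mathcal F)$ be the set of indices of the first components $t_1$ of the convexifying transformations of $\mathcal F$.

THEOREM 2.1. *For $\mathcal A\subset L^\infty(0,1)$ the following are equivalent.*

(i) *$\mathcal A=\mathcal A(\mathcal F)$ for some monotone polynomial program $\mathcal F$.*

(ii) *$\mathcal A$ is recursively presented.*

*In case (ii), a suitable $\mathcal F$ can be computed from $B$, $K$ and an algorithm enumerating the inequalities. It has an objective of sign $+1$ and one constraint of sign $-1$. Its number of variables is an absolute constant, and its degree is bounded in terms of $K$. Every $a\in\mathcal A$ comes from a convexifying transformation whose other components are $C^2$.*

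*Proof that (i) implies (ii).* Let $B>0$ be a rational bound for the indices, as in Lemma 2.1. For $h\in\mathcal F$ of sign $\sigma$, put $W=\operatorname{diag}|\partial_ih|$ and $\hat H=W^{-1/2}\nabla^2h\,W^{-1/2}$. Choose a rational $K>B$ such that $K\,\mathrm{Id}-\hat H\succ0$ on $X$ for every $h$, and let $R_h=(K\,\mathrm{Id}-\hat H)^{-1}$.

The condition $M_h\succeq0$ says that $\operatorname{diag}(K+\sigma\alpha_i)\succeq K\,\mathrm{Id}-\hat H$. Inversion reverses the order of positive definite matrices. Hence, when all $|\alpha_i|\le B$,

$$M_h(x,\alpha)\succeq0\iff\operatorname{diag}\Big(\frac1{K+\sigma\alpha_i}\Big)\preceq R_h(x). \tag{2.4}$$

Let $L$ be a rational Lipschitz constant of all the $R_h$, from the maximum norm to the operator norm.

Fix $N$ and put $J_k=((k-1)/N,k/N)$. Let $C_N$ be the set of nonnegative vectors $(r_{k,\sigma})\in R^{2N}$ for which there are numbers $\alpha_{i,k}\in[-B,B]$, $i\ge2$, such that

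$$\operatorname{diag}\Big(r_{k_1,\sigma},\frac1{K+\sigma\alpha_{2,k_2}},\dots,\frac1{K+\sigma\alpha_{n,k_n}}\Big)\preceq R_h\Big(\frac{k_1}N,\dots,\frac{k_n}N\Big)+\frac LN\,\mathrm{Id}$$

for all $k_1,\dots,k_n\in\{1,\dots,N\}$ and all $h$, where $\sigma$ is the sign of $h$. The set $C_N$ is compact. It is convex, because $1/(K+\sigma\alpha)$ is convex in $\alpha$, and it is closed downwards in the nonnegative orthant. It is therefore cut out of the orthant by the rational linear inequalities with nonnegative coefficients that are valid on it. By Tarski's theorem these can be enumerated, uniformly in $N$.

It remains to show that, for $\|a_1\|_\infty\le B$,

$$a_1\in\mathcal A(\mathcal F)\iff(\rho_{J_k,\sigma}(a_1))_{k,\sigma}\in C_N\ \text{ for all }N.$$

For the forward implication, take the representatives of Lemma 2.1(i) and put $\alpha_{i,k}=a_i(k/N)$. Apply (2.4) at the points $(\xi,k_2/N,\dots,k_n/N)$ with $\xi\in J_{k_1}$.

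For the converse, let $Z_\varepsilon$ be the set of $(a_2,\dots,a_n)$ bounded by $B$ such that

$$\operatorname{diag}\big(1/(K+\sigma a_i(x_i))\big)_{i=1}^n\preceq R_h(x)+\varepsilon\,\mathrm{Id}$$

for all $h$ and almost all $x$. It contains the step functions with values $\alpha_{i,k}$ once $2L/N\le\varepsilon$. It is convex, bounded and closed in $L^2$, hence weakly compact. The nested sets $Z_\varepsilon$ thus have a common point, and Lemma 2.1(ii) applies. □

For the other implication, fix $B$ and $K$, and an integer $p\ge2K+3$. Every variable other than $x_1$ is called *auxiliary*. Put

$$\psi_{1,+}(\xi)=(1+\xi)^p,\qquad\psi_{1,-}(\xi)=(2-\xi)^p,\qquad B_1=B,$$

and for auxiliary variables put

$$\psi_{i,\sigma}(\xi)=\xi^2/2+3\sigma\xi,\qquad B_i=1/8.$$

A value $\alpha$, or a function $a_i$, for the $i$th variable is *admissible* if its modulus is at most $B_i$ everywhere. Define

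$$D_{i,\sigma}(\xi,\alpha)=\psi_{i,\sigma}''(\xi)+\alpha\,\psi_{i,\sigma}'(\xi).$$

On $[0,1]$ we have $\sigma\psi'_{i,\sigma}\ge2$, and $D_{i,\sigma}\ge1/2$ for admissible $\alpha$.

For an auxiliary variable, $D_{i,\sigma}=1+\alpha(\xi+3\sigma)$. For admissible $\alpha$, the function $\beta_\sigma(\xi,\alpha)=1-1/D_{i,\sigma}(\xi,\alpha)$ therefore satisfies

$$\beta_\sigma=\theta\sigma\alpha\ \text{ for some }\theta\in[1,8],\qquad\beta_++\beta_-\le2\alpha\xi,\qquad|\beta_\sigma-3\sigma\alpha|\le|\alpha|\xi+32\alpha^2. \tag{2.5}$$

DEFINITION 2.5. A *clause* of sign $\sigma$ in $x_1,\dots,x_d$ is a condition

$$\sum_{i=1}^d\frac{(\partial_i\phi(x))^2}{D_{i,\sigma}(x_i,a_i(x_i))}\le Q(x)\qquad\text{for all }x\in[0,1]^d, \tag{2.6}$$

where $\phi$ and $Q$ are rational polynomials. A *solution* of a system of clauses is a tuple of admissible Borel functions that satisfies them all.

The next lemma places a clause inside a Hessian by adding variables. A similar device is used in [1, 2].

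LEMMA 2.2. *From a finite system of clauses one can compute $f$ of sign $+1$ and $g$ of sign $-1$, in $x_1,\dots,x_d$ and further variables, with the following properties.*

(i) *Every solution of the system, extended by zero functions, satisfies (2.3) for $\{f,g\}$ everywhere.*

(ii) *If Borel functions satisfy (2.3) for $\{f,g\}$ everywhere, the first $d$ of them solve the system.*

*Proof.* For each $i$ and $\sigma$, let $D_0(\xi)=D_{i,\sigma}(\xi,-\sigma B_i)$, and add the *bounding clause* of sign $\sigma$ with $\phi=\int_0^{x_i}D_0$ and $Q=D_0(x_i)$. It says that $D_{i,\sigma}\ge D_0$, that is, $\sigma a_i\ge-B_i$. So the solutions do not change.

Introduce variables $z_+$ and $z_-$. With a clause of sign $\sigma$ associate

$$G=\sum_{i=1}^d\psi_{i,\sigma}(x_i)-z\phi(x)+\tfrac12z^2Q(x)+z^3+5\sigma(z_++z_-),\qquad z=z_\sigma .$$

Put $S=-M_\phi(x,\alpha)+\frac z2M_Q(x,\alpha)$. Replacing $(\phi,Q)$ by $(\varepsilon\phi,\varepsilon^2Q)$ does not change the clause. We may thus assume that $|\phi|$, $|Q|$, $|\nabla\phi|$, $|\nabla Q|$ and $\|S\|$ are at most $1/4$ on the unit box for all admissible $\alpha$. Then $G$ has sign $\sigma$.

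Take a solution, give $z_\pm$ the index zero, and write $D_i=D_{i,\sigma}(x_i,a_i(x_i))$. The row of $M_G$ belonging to $z_{-\sigma}$ vanishes. On a vector $(v,s)$ in the directions $(x,z)$, the quadratic form of $M_G$ is

$$\sum_iD_iv_i^2-2s\langle\nabla\phi,v\rangle+Qs^2+z\big[v^TSv+2s\langle\nabla Q,v\rangle+6s^2\big].$$

Put $e_i=v_i-s\,\partial_i\phi/D_i$. By (2.6), the first three terms sum to at least $\sum D_ie_i^2\ge|e|^2/2$. Since $|v|\le|e|+|s|$, the bracket is at least

$$-\tfrac14(|e|+2|s|)^2+6s^2\ge-\tfrac12|e|^2 .$$

Hence $M_G\succeq0$.

Conversely, suppose that all the matrices $M_G$ are positive semidefinite everywhere. A function $G$ of sign $-\sigma$ is linear in $z_\sigma$, so its diagonal entry gives $\sigma a_{z_\sigma}\le0$. For $G$ of sign $\sigma$, the term $a_z\partial_zG$ is therefore nonpositive. At $z=0$ we obtain

$$\begin{pmatrix}\operatorname{diag}(D_i)&-\nabla\phi\\-\nabla\phi^T&Q\end{pmatrix}\succeq0 .$$

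For the bounding clauses, a $2\times2$ minor gives $D_i\ge D_0$, so the $a_i$ are admissible. For the other clauses, the Schur complement then gives (2.6).

It remains to reduce the number of functions to two. Let $h_0$ and $h_1$ both have sign $\sigma$. Let $\Psi$ be the sum of the $\psi_{i,\sigma}$ over all current variables, so that $M_\Psi\succeq\mathrm{Id}/2$ for admissible indices. With a new variable $\mu$ and $\chi=3\mu^2-2\mu^3$, replace $h_0$ and $h_1$ by

$$h=(1-\chi)h_0+\chi h_1+2\mu^2(1-\mu)^2\Psi+L(\mu^2/2+3\sigma\mu).$$

Add $\pm\mu$ to every other function, according to its sign.

The vector of mixed derivatives of $h$ with respect to $\mu$ and the old variables has the form $\mu(1-\mu)V$, where $V$ is polynomial and independent of $L$. Choose $L$ so large that $h$ has sign $\sigma$ and $\partial_\mu^2h\ge|V|^2$. Suppose that $M_{h_0},M_{h_1}\succeq0$ with admissible indices, and give $\mu$ the index zero. The form of $M_h$ is then at least

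$$\mu^2(1-\mu)^2|v|^2+2s\mu(1-\mu)\langle V,v\rangle+|V|^2s^2\ge0 .$$

In the other direction, $M_{h_0}$ and $M_{h_1}$ are principal submatrices of $M_h$ at $\mu=0$ and $\mu=1$. Repeating this step leaves one function of each sign. □

A *local condition* on admissible Borel functions $a_1,a_2,a_3$ is a condition

$$\sum_{i=1}^3\frac{w_i^2}{D_{i,\sigma}(x_i,a_i(x_i))}\le c\qquad\text{for all }x\in I_1\times I_2\times I_3, \tag{2.7}$$

with rational $w_i$ and $c$ and rational intervals $I_i$. We now compress infinitely many local conditions into finitely many clauses. The idea of imposing a Diophantine equation through a real penalty for nonintegrality is Richardson's [12]. Here the penalty cannot be a given polynomial, and it is supplied by the unknown indices themselves.

LEMMA 2.3. *From an r.e. family of local conditions one can compute a finite system of clauses such that $(a_1,a_2,a_3)$ satisfies the family if and only if it extends to a solution. The additional functions can be chosen continuous.*

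*Proof.* Let $Z=\{0,1,\frac12,\frac13,\dots\}$ and $\nu(\xi)=\operatorname{dist}(\xi,Z)^2$. A *counter* is a pair of auxiliary variables $y_+,y_-$ together with the following two clauses of sign $\sigma$, for each $\sigma$:

$$\phi=y_{-\sigma},\qquad Q=1+2(1-y_{-\sigma})^2;$$

$$\phi=4y_\sigma+y_{-\sigma},\qquad Q=17+2\big((1+y_\sigma)y_{-\sigma}-y_\sigma\big)^2 .$$

Put $s_\sigma=\sigma a_{y_\sigma}$. By (2.5), these clauses read

$$\theta s_{-\sigma}(\xi')\le2(1-\xi')^2,\qquad\theta s_{-\sigma}(\xi')\le16\theta's_\sigma(\xi)+2\big((1+\xi)\xi'-\xi\big)^2,$$

with factors $\theta,\theta'\in[1,8]$. By induction on $k$, every solution has

$$s_\pm(1/k)\le0\qquad(k\ge1). \tag{2.8}$$

On the other hand, $\xi\mapsto\xi/(1+\xi)$ is 1-Lipschitz and maps $Z$ into $Z$. Thus $\nu(\xi')\le2\nu(\xi)+2((1+\xi)\xi'-\xi)^2$. Also $\nu(\xi')\le(1-\xi')^2$. So $s_+=s_-=\nu/8$ is a solution.

Treat the conditions of each sign $\sigma$ separately. After multiplying (2.7) by a square, assume that the $w_i$ are nonnegative integers and that $c$ is an integer. Consider the positive integer tuples $(k_0,\dots,k_8)$ for which some condition of sign $\sigma$ in the family has

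$$w_i=k_{3+i}-1,\qquad c=k_7-k_8,\qquad\Big[\frac{k_i-1}{k_0},\frac{k_i+2}{k_0}\Big]\subset I_i\quad(i=1,2,3).$$

They form an r.e. set. Let $P(k_0,\dots,k_l)$ be an integer polynomial whose positive integer zeros project onto it. From now on, regard $w_i$ and $c$ as the above polynomials in $k$.

Introduce auxiliary variables $v_1,v_2,v_3$. Introduce also $y_0,\dots,y_l$, each of which is the member $y_\sigma$ of a counter of its own. Substitute $k_j=1/y_j$, and put $\pi=y_0\cdots y_l$ and

$$\Pi=\Big(k_8+2\sum_iw_i^2\Big)\Big(P^2+\sum_i(k_0x_i-k_i-v_i)^2\Big),\qquad E=\pi^{2r}\Big(c+\Pi-\sum_iw_i^2\gamma_i\Big).$$

Here $r$ is so large that $E$ is a polynomial in $(x,v,y,\gamma)$ divisible by $\pi$. Let $L$ be a Euclidean Lipschitz constant of $E$ with respect to $y$, valid on the unit box for $\gamma\in[0,2]^3$. Add the clause of sign $\sigma$ with

$$\phi=\pi^{2r+1}\sum_{i=1}^3w_ix_i+C\sum_jy_j,\qquad Q=\pi^{4r+2}(c+\Pi)+\pi^{4r+4}+\sum_j(\partial_{y_j}\phi)^2,$$

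where $C$ is so large that $\partial_{y_j}\phi\ge2L$. With $\gamma_i=1/D_{i,\sigma}(x_i,a_i(x_i))$, this clause reads

$$\pi^{2r+2}E+\pi^{4r+4}+\sum_j(\partial_{y_j}\phi)^2\,\theta_j\,\sigma a_{y_j}(y_j)\ge0,\qquad\theta_j\in[1,8]. \tag{2.9}$$

Suppose that the local conditions hold. We claim that $E\ge0$ whenever $y\in Z^{l+1}$. This is clear if $\pi=0$. Otherwise $k$ is an integer tuple. If the second factor of $\Pi$ is at least 1, then $c+\Pi\ge2\sum w_i^2$, and the claim follows. If that factor is less than 1, then $P(k)=0$ and $x_i\in I_i$ for a corresponding local condition, so (2.7) gives the claim.

For arbitrary $y$ it follows that $E\ge-L\Delta$, where $\Delta^2=\sum\nu(y_j)$. Give all counters the solution $s_\pm=\nu/8$, and give the $v_i$ the index zero. The left side of (2.9) is then at least

$$\pi^{4r+4}-L\Delta\,\pi^{2r+2}+\tfrac12L^2\Delta^2\ge0 .$$

Conversely, take a solution, a condition of the family and a point of $I_1\times I_2\times I_3$. For every large $k_0$, put $k_i=\lfloor k_0x_i\rfloor$ and $v_i=k_0x_i-k_i$. Choose $k_4,\dots,k_8$ to code the condition, and complete the tuple to a zero of $P$. Then $\Pi=0$. By (2.8) and (2.9),

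$$\sum_iw_i^2\gamma_i\le c+\pi^2\le c+k_0^{-2}.$$

Letting $k_0\to\infty$ gives (2.7). □

A reciprocal inequality may have arbitrarily many terms, while a local condition has three. We bridge this gap by storing scaled partial sums in $a_2$ and $a_3$.

*Proof that (ii) implies (i).* Add a trivial inequality to the presentation, and enumerate it so that each inequality appears infinitely often. Consider the $k$th one, written as (2.2). After inserting terms with $\lambda_j=0$, assume that $\sigma_j=(-1)^j$. Put

$$T_j(\alpha)=\frac{\lambda_j}{K+\sigma_j\alpha}-\frac cN,\qquad R=1+|c|+\frac{\sum_j\lambda_j}{K-B},\qquad\delta=\frac1{16kNR^2},\qquad\eta=\frac\delta{kN}.$$

Choose rational intervals $J_1,\dots,J_{N-1}$ with disjoint closures in $(0,\eta)$, strictly to the left of those chosen for earlier inequalities. For $\xi\in J_j$, let $\beta^j_\sigma(\xi)=\beta_\sigma(\xi,a_i(\xi))$, where $i=2$ for odd $j$ and $i=3$ for even $j$. For $j=1,\dots,N$ impose

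$$\delta\,T_j(a_1(\xi))\le\beta^{j-1}_{\sigma_j}(\xi')+\beta^{j}_{\sigma_j}(\xi'')+\eta\qquad(\xi\in I_j,\ \xi'\in J_{j-1},\ \xi''\in J_j), \tag{2.10}$$

where the terms $\beta^0$ and $\beta^N$ are omitted.

We first check that (2.10) is equivalent to an r.e. family of local conditions. Fix $\xi$, write $\sigma=\sigma_j$, and let $\gamma=1/D_{1,\sigma}(\xi,\alpha)$. Put $b=|\psi'_{1,\sigma}(\xi)|$ and $\kappa=\psi''_{1,\sigma}(\xi)/b\ge K$. Then

$$\frac1{K+\sigma\alpha}=\frac{b\gamma}{1-b(\kappa-K)\gamma},$$

which is smooth, convex and increasing in $\gamma$ on the admissible range.

Call a rational triple $(I,w,\mu)$ with $I\subset I_j$ a *minorant* if

$$w^2/D_{1,\sigma}(\xi,\alpha)+\mu\le\delta T_j(\alpha)\qquad\text{for all }\xi\in I,\ |\alpha|\le B .$$

Minorants can be enumerated by Tarski's theorem. At a given point $(\xi,\alpha)$ with $\xi\in I_j$, take the tangent line in $\gamma$, lower it slightly, and perturb its coefficients to the form $w^2$, $\mu$. By uniform continuity this gives a minorant on a small interval around $\xi$. Hence $\delta T_j(\alpha)$ is the supremum of the minorants whose interval contains $\xi$. Putting a minorant in place of the left side of (2.10) gives a local condition, which proves the equivalence.

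Apply Lemmas 2.3 and 2.2 to all these local conditions, and let $\mathcal F=\{f,g\}$ be the result. For an admissible $a_1$, write $\bar T_j=\sup_{I_j}T_j(a_1(\xi))$.

Let $a_1\in\mathcal A(\mathcal F)$. By the three lemmas, there are admissible representatives that satisfy (2.10). Fix a point in each $J_j$ and add the $N$ inequalities. The signs alternate, and $\beta^j_++\beta^j_-\le\eta$ by (2.5). Hence $\delta\sum\bar T_j\le2N\eta$, that is, $\sum\bar T_j\le2/k$. The same reciprocal inequality appears for arbitrarily large $k$, so (2.2) holds. Thus $a_1\in\mathcal A$.

Conversely, let $a_1\in\mathcal A$. Represent it by the upper limit of its averages over $[\xi-1/q,\xi+1/q]\cap[0,1]$ as $q\to\infty$. For this Borel representative, suprema and infima over open intervals equal the essential ones. So the partial sums $S_j=\bar T_1+\dots+\bar T_j$ satisfy $S_N\le0$ and $|S_j|\le R$.

Give $a_2$ and $a_3$ the constant value $\sigma_j\delta S_j/3$ on $J_j$. Its modulus is at most $1/(48k)$. The intervals accumulate only at 0, so linear interpolation yields admissible continuous functions vanishing at 0. The error in the last estimate of (2.5) is at most $\eta/8+4\delta^2R^2<\eta/2$. Therefore

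$$\beta^j_{\sigma_j}\ge\delta S_j-\eta/2,\qquad\beta^j_{\sigma_{j+1}}\ge-\delta S_j-\eta/2 .$$

These bounds give (2.10), where for $j=N$ we use $S_N\le0$. By the three lemmas, $a_1\in\mathcal A(\mathcal F)$, and all other indices can be taken continuous.

Every constant above can be computed from coefficient bounds. If $P$ is taken from a universal polynomial, the numbers of variables and clauses are absolute constants. The degrees are then bounded in terms of $p$, and we may take $p=\lceil2K\rceil+3$. □

COROLLARY 2.1. *For a monotone polynomial program, $\mathcal A(\mathcal F)$ is empty, a single point, or a convex set of infinite dimension. More precisely, let $K$ be as in a recursive presentation of $\mathcal A(\mathcal F)$. If $a,a'\in\mathcal A(\mathcal F)$, then $\mathcal A(\mathcal F)$ contains every measurable $b$ with*

$$\Big|b-\frac{a+a'}2\Big|\le\frac{(a-a')^2}{8K}\quad\text{a.e.}$$

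*Proof.* Each $\rho_{I,\sigma}$ is convex, so the set is convex. The function $b$ lies between $a$ and $a'$, so $\|b\|_\infty\le B$. The harmonic mean of $q=K+\sigma a$ and $q'=K+\sigma a'$ is

$$\frac{q+q'}2-\frac{(q-q')^2}{2(q+q')}.$$

This is at most $K+\sigma b$, because $q+q'\le4K$. Hence $\rho_{I,\sigma}(b)\le\frac12(\rho_{I,\sigma}(a)+\rho_{I,\sigma}(a'))$ for all $I$ and $\sigma$. □

## 3. Indispensable, Noncomputable and Nonseparable Transformations

DEFINITION 3.1. An increasing homeomorphism $\tau$ of $[0,1]$ is *indispensable* if some monotone polynomial program has a convexifying transformation, and all its convexifying transformations have first component $\tau$.

A monotone or Lipschitz continuous function is called *computable* if an algorithm evaluates it at rational points to any requested accuracy. A map $\tau$ with index $a$ is computable if and only if $A(\xi)=\int_0^\xi a$ is. Indeed, $\tau$ and its inverse $u$ are computable together, and (2.1) gives $u$ from $A$. Conversely, $A=\ln u'(0)-\ln u'$, and the Lipschitz function $u'$ can be computed from difference quotients of $u$.

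DEFINITION 3.2. For $a\in L^\infty$ and $J_j=((j-1)/N,j/N)$, let

$$\Omega_N(a)=\frac1N\sum_{j=1}^N\Big(\operatorname*{ess\,sup}_{J_j}a-\operatorname*{ess\,inf}_{J_j}a\Big).$$

We say that $a$ is *Riemann integrable at a computable rate* if $\Omega_{N(k)}(a)\le1/k$ for all $k\ge1$, for some computable function $N(k)$.

THEOREM 3.1. *A map $\tau$ is indispensable if and only if it is computable, has a positive Lipschitz derivative, and its index is Riemann integrable at a computable rate.*

*Proof.* Suppose that $\tau$ has these properties, and let $a$ be its index. Choose a rational $B>\|a\|_\infty$ and $K=B+1$, so that $\alpha\mapsto1/(K+\sigma\alpha)$ is 1-Lipschitz on $[-B,B]$. For each $k$, put $N=N(k)$ and compute rationals $\alpha_j\in[-B,B]$ within $1/k$ of the mean of $a$ on $J_j$. The step function $a^k$ with these values satisfies $\|a^k-a\|_1\le2/k$.

For both signs and every $S\subset\{1,\dots,N\}$, impose on $b$ the inequality

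$$\frac1N\sum_{j\in S}\rho_{J_j,\sigma}(b)\le\frac1N\sum_{j\in S}\frac1{K+\sigma\alpha_j}+\frac2k .$$

The function $a$ satisfies all of these. If $b$ does, take $S=\{j:\rho_{J_j,\sigma}(b)>1/(K+\sigma\alpha_j)\}$ to obtain

$$\int_0^1\Big(\frac1{K+\sigma b}-\frac1{K+\sigma a^k}\Big)^+\le\frac2k .$$

In the limit, $\sigma b\ge\sigma a$ almost everywhere for both signs, so $b=a$. Thus $\{a\}$ is recursively presented, and Theorem 2.1 applies.

Conversely, let $\tau$ be indispensable. By Lemma 2.1 it has an index $a$, and by Theorem 2.1 the set $\{a\}$ is recursively presented. Let $\mathcal A_l$ be the set defined by the bound $B$ and the first $l$ inequalities. We claim that for each $k$ there is an $l$ such that

$$\Omega_{2^l}(b)\le1/k\qquad\text{for all }b\in\mathcal A_l. \tag{3.1}$$

Suppose not, and choose $b_l\in\mathcal A_l$ with $\Omega_{2^l}(b_l)>1/k$. Refining a partition cannot increase $\Omega$, so $\Omega_{2^q}(b_l)>1/k$ for all $q\le l$. Pass to a subsequence along which, for every rational interval $I$, the essential infimum and supremum of $b_l$ on $I$ converge to limits $L(I)$ and $U(I)$. Define the semicontinuous functions

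$$b^-(\xi)=\sup_{I\ni\xi}L(I),\qquad b^+(\xi)=\inf_{I\ni\xi}U(I).$$

If $I$ and $I'$ overlap, then $L(I)\le L(I\cap I')\le U(I\cap I')\le U(I')$. Hence $L(I)\le b^-\le b^+\le U(I)$ on $I$. It follows that $\rho_{I,\sigma}(b^\pm)\le\lim\rho_{I,\sigma}(b_l)$. Both $b^-$ and $b^+$ thus satisfy every inequality of the presentation, and so $b^-=b^+=a$ almost everywhere. But dominated convergence gives

$$\int_0^1(b^+-b^-)=\lim_{q\to\infty}2^{-q}\sum_J\big(U(J)-L(J)\big)\ge\frac1k,$$

where $J$ runs over the dyadic intervals of length $2^{-q}$. This contradiction proves the claim.

Statement (3.1) involves finitely many intervals. It depends only on the essential infima and suprema of $b$ on the cells of their common refinement, and these can be any ordered pairs in $[-B,B]$. So (3.1) is decidable by Tarski's theorem. Searching for $l$ computes a rate $N(k)=2^l$ for $a$.

Finally, fix a rational $\xi$. The sets $\mathcal A_l$ are convex and weakly compact in $L^2$, and they decrease to $\{a\}$. Hence the intervals $\{\int_0^\xi b:b\in\mathcal A_l\}$ shrink to $A(\xi)$. Take a common refinement that has $\xi$ as a break point. Replacing $b$ by its means on the cells preserves both the integral and membership in $\mathcal A_l$. So the ends of these intervals can be computed to any accuracy by Tarski's theorem. Thus $A$ is computable, and so is $\tau$. □

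REMARK 3.1. A Lipschitz index has $\Omega_N=O(1/N)$. So an increasing $C^3$ diffeomorphism of $[0,1]$ is indispensable exactly when it is computable. For example, the map $p^{-1}\ln y$ of [16], normalized to $[0,1]$, has index $-p$. It is indispensable exactly when $p$ is a computable real number.

REMARK 3.2. The map whose index is the indicator of $(1/2,1)$ is indispensable and is not $C^2$. Hence the $C^2$ assumption of [16] is a real restriction when the target is a convex program. The map whose index is the indicator of the Smith–Volterra–Cantor set is computable and has a positive Lipschitz derivative. It is not indispensable, because $\Omega_N\ge1/2$ for all $N$.

In the next two proofs, $B=1$, $K=2$ and $I_v=(4^{-v},2\cdot4^{-v})$ for $v\ge1$. An upper or lower bound for $a$ on a rational interval, by a rational in $[-1,1]$, is a reciprocal inequality.

THEOREM 3.2. *Some monotone polynomial program has a $C^2$ convexifying transformation, but has no convexifying transformation with a computable first component.*

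*Proof.* Take disjoint r.e. sets $U,V$ of positive integers that no recursive set separates [13]. Require $a\ge1/v$ on $I_v$ for $v\in U$, and $a\le-1/v$ on $I_v$ for $v\in V$. These conditions have a continuous solution, so Theorem 2.1 gives a program with a $C^2$ convexifying transformation.

If some possible $t_1$ were computable, we could compute a rational within $1/(2v)$ of the mean of its index on $I_v$. The sign of this rational would separate $U$ from $V$. □

A set of integers is $\Sigma^1_1$ if it is defined by an arithmetical formula preceded by one existential quantifier over integer sequences. By Kleene's theorem [13], there is a uniformly recursive sequence of nonempty trees of finite words over the positive integers for which having an infinite branch is $\Sigma^1_1$-complete. Coding branches by sequences that tend to zero, as we do below, is a familiar kind of argument in descriptive set theory [8].

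THEOREM 3.3. *Deciding whether a monotone polynomial program has a $C^2$ convexifying transformation is $\Sigma^1_1$-complete. It is $\Sigma^1_1$-hard already on a computable sequence of programs that all have convexifying transformations, with one constraint, a fixed number of variables and bounded degree.*

*Proof.* By the Weierstrass theorem, a continuous solution of (2.3) exists if and only if there is a sequence $a^k$ of tuples of rational polynomials with

$$\|a^{k+1}-a^k\|_\infty\le2^{-k},\qquad M_h(x,a^k(x))\succeq-2^{-k}\,\mathrm{Id}\quad(x\in X,\ h\in\mathcal F).$$

Each of these conditions is decidable, so the problem is $\Sigma^1_1$.

Let $T$ be a nonempty recursive tree. Computably assign distinct odd positive integers $m(\omega)$ and $r(\omega,k)$ to all words $\omega$ and all $k\ge1$, with $m(\emptyset)=1$. Require that $a\ge0$ on $(0,1)$ and that $a=1$ on $I_1$. Require that $a=0$ on $I_v$ when $v$ is even, and when $v=m(\omega)$ with $\omega\notin T$.

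Write $\underline a_v$ and $\bar a_v$ for the essential infimum and supremum of $a$ on $I_v$. Then

$$P_v:=\rho_{I_v,-}(a)-\tfrac12\in[\bar a_v/4,\ \bar a_v/2],\qquad Q_v:=\tfrac12-\rho_{I_v,+}(a)\in[\underline a_v/6,\ \underline a_v/4].$$

For all $\omega$ and $k$, impose the reciprocal inequality

$$P_{m(\omega)}\le3Q_{r(\omega,k)}+3\sum_{j\le k}m(\omega j)\,Q_{m(\omega j)} .$$

It follows from

$$\bar a_{m(\omega)}\le\underline a_{r(\omega,k)}+\sum_{j\le k}m(\omega j)\,\underline a_{m(\omega j)}, \tag{3.2}$$

and it implies (3.2) with the right side multiplied by 3. These requirements always have a solution, namely the indicator of $I_1\cup\bigcup_kI_{r(\emptyset,k)}$.

Suppose that $T$ has an infinite branch. For each initial segment $\omega$, with next letter $j$, put $a=1/m(\omega)$ on $I_{m(\omega)}$ and on $I_{r(\omega,k)}$ for $k<j$. Put $a=0$ on the other $I_v$. Then (3.2) holds. The values tend to zero as $v\to\infty$, so interpolation gives a continuous solution.

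Conversely, a continuous solution has $a(0)=0$, so $\underline a_{r(\omega,k)}\to0$ as $k\to\infty$. If $\bar a_{m(\omega)}>0$, the weakened form of (3.2) for large $k$ gives a letter $j$ with $\underline a_{m(\omega j)}>0$. This forces $\omega j\in T$. Starting from the empty word, we obtain an infinite branch. Theorem 2.1 now gives the reduction. □

Our last theorem shows that giving up separability does not remove these phenomena.

THEOREM 3.4. *Let $\mathcal F$ be a monotone polynomial program, let $B>0$ bound the indices as in Lemma 2.1, and let $p\ge2B+1$ be an integer. Form $\mathcal F^*$ by adding the functions of the redundant constraints*

$$(1+x_i)^p\le2^p,\qquad(2-x_i)^p\le2^p,\qquad i=1,\dots,n .$$

*Let $t$ be any homeomorphism from a convex set $Y\subset R^n$ onto $X$. Then $h\circ t$ is convex for all $h\in\mathcal F^*$ if and only if $t=\tilde t\circ\Lambda$, where $\Lambda$ is an invertible affine map taking $Y$ onto $X$ and $\tilde t$ is a convexifying transformation of $\mathcal F$.*

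*Proof.* Each added function $\psi$ satisfies $\psi''\ge B|\psi'|$. This proves sufficiency.

For necessity we use the observation, going back to Fenchel [5], that flat level sets of a convex function must be parallel. By invariance of domain, $t$ maps the interior $Y^\circ$ onto $(0,1)^n$. Let $t_i$ be the $i$th coordinate of $t$, and fix $0<c<1$. The subsets $\{t_i<c\}$ and $\{t_i>c\}$ of $Y^\circ$ are nonempty, open, convex and disjoint. So a hyperplane $H_c$ separates them. Since $t_i$ has no local extremum in $Y^\circ$, its level set there is exactly $H_c\cap Y^\circ$.

The convex function $F=(1+t_i)^p$ is constant on this level set. A subgradient at one of its points is therefore orthogonal to $H_c$, and so it is a subgradient at all of its points. Thus $\partial F(y)$ depends only on $F(y)$, for $y\in Y^\circ$.

Let $e$ be the unit normal of $H_c$ pointing into $\{t_i>c\}$, and let $y\in H_c\cap Y^\circ$. Near $s=0$, the convex function $s\mapsto F(y+se)$ has a positive right derivative that is determined by its value. Its local inverse is therefore independent of $y$. Applying this to $n$ affinely independent points $y$ shows that $H_{c'}$ is parallel to $H_c$ for $c'$ near $c$. Hence all the $H_c$ are parallel.

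It follows that $t_i=\tilde t_i\circ\Lambda_i$ on $Y^\circ$, and by continuity on $Y$. Here $\Lambda_i$ is affine and maps $Y$ onto $[0,1]$, and $\tilde t_i$ is an increasing homeomorphism of $[0,1]$. Both $t$ and $\tilde t$ are bijections onto $X$, so $\Lambda=(\Lambda_1,\dots,\Lambda_n)$ is a bijection of $Y$ onto $X$. Affine maps preserve convexity, so $\tilde t$ is convexifying. □

REMARK 3.3. In this situation, $c=t^{-1}$ determines $\tilde t_1$ through

$$\tilde t_1^{-1}(\xi)=\frac{|c(\xi e_1)-c(0)|}{|c(e_1)-c(0)|}.$$

By Theorem 3.2, there is therefore a rational polynomial program on a box that a $C^2$ diffeomorphism makes convex, although no convexifying homeomorphism $c$, separable or not, can be evaluated by an algorithm. By Theorem 3.3, the existence of a $C^2$ diffeomorphism that makes all functions of a polynomial program convex is $\Sigma^1_1$-hard.

## 4. An Illustrative Example

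The programs built in Section 2 are large, but a forced transformation can already be seen with two variables. We use a translate of the unit box.

EXAMPLE 4.1.

$$\begin{aligned}&\min\ f(x)=x_1+2x_2\\&\text{s.t. } g_1(x)=x_1x_2\le15,\quad g_2(x)=(17-x_1x_2)^2\le25,\quad x\in[3,4]^2 .\end{aligned} \tag{4.1}$$

Here $f$ and $g_1$ have sign $+1$ and $g_2$ has sign $-1$. We have

$$M_{g_1}=\begin{pmatrix}a_1x_2&1\\1&a_2x_1\end{pmatrix},\qquad M_{g_2}=2\nabla g_1\nabla g_1^T-2(17-x_1x_2)M_{g_1}.$$

The vector $v=(x_1,-x_2)^T$ is orthogonal to $\nabla g_1$. If both matrices are positive semidefinite, then $v^TM_{g_1}v=0$, and hence $M_{g_1}v=0$. This gives $a_i(x_i)=1/x_i$. Up to affine changes of the $y_i$, the only candidate is thus $x_i=e^{y_i}$.

This candidate works. The functions $f$ and $g_1$ become positive sums of exponentials. The function $g_2$ becomes $(17-e^s)^2$ with $s=y_1+y_2$, and its second derivative $2e^s(2e^s-17)$ is positive for $e^s\ge9$. So the substitution of geometric programming is indispensable for (4.1).

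If $g_1$ is deleted, the identity works as well, since $|2x_1x_2-17|\le x_1x_2$ on the box makes $g_2$ convex. By Corollary 2.1, the set of choices for the first variable then jumps from one point to infinite dimension.

## 5. Conclusions

For monotone polynomial programs, the sets of convexifying transformations of one variable are exactly those whose indices form a recursively presented set. The transformations that can be forced are characterized by computability, a positive Lipschitz derivative, and Riemann integrability of the index at a computable rate. A single one-parameter family is enough to reach the structured nonconvex problems of [16], but no catalogue of computable maps is enough to reach a convex program whenever one exists.

The number of variables in our construction is fixed but large, and we have not tried to reduce it. We do not know which transformations can be forced with two variables, or with polynomials of low degree. Transformations of the function values, as in [16, Corollary 2.4], have not been considered here.
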